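\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\langle #1 \rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A short convergence proof for the decentralized\\
conditional gradient method on time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(1/t)$ rate of the decentralized
Frank--Wolfe method with step $2/(t+1)$. The local functions are convex and
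$L$-smooth on a convex compact set of diameter $\rho$. The communication matrices
are doubly stochastic, deterministic or random, and contract disagreement by a
factor $\lambda<1$ in conditional mean square. For $t\geq2$ the expected objective
gap at the network average is at most $(18\chi^2L\rho^2+2\chi\rho\zeta)/t$, where
$\chi=1/(1-\lambda)$ and $\zeta$ is the spread of the initial local gradients.
\end{abstract}

\section*{Introduction}

The conditional gradient method \cite{FW,LP} minimizes a smooth convex function
over a convex compact set by moving, at iteration $t$, a fraction $\gamma_t$ of
the way to a minimizer of the linearized objective. For $\gamma_t=2/(t+1)$ its
error is $O(1/t)$. Wai, Lafond, Scaglione and Moulines \cite{Wai} obtained this
rate for a decentralized version on a fixed graph; see also the monograph
\cite{Braun}. Vedernikov, Rogozin and Gasnikov \cite{VRG} extended it to
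deterministic and random sequences of graphs. Their theorem is the subject of
this paper.

The proof in \cite{Wai,VRG} first shows that consensus errors of order $1/t$ in
the points and in the gradients give the rate. It then bounds each of the two
errors by its own induction. Both inductions start from a threshold $t_0$
determined by $\lambda$, and the times before $t_0$ need separate estimates. The
second induction also needs a bound on the increments of the iterates. The same
threshold is used in \cite{Hou}. Another approach expands both errors in products
of communication matrices. It gives regret bounds for a constant step in
\cite{Zhang}, and convergence for an aggregative problem in \cite{WangYi}.

Our proof rests on one observation. After multiplication by $t(t-1)/2$, the local
points obey the same linear recursion as the gradient estimates. This yields a
single bound on the distance from \emph{every past iterate} to the \emph{current}
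average (Lemma~\ref{lem:points}). The bound controls the consensus error, the
increments and the early iterations at once, and what remains is a geometric
series. There is no threshold, no ansatz to be checked by induction, and no
separate argument for random graphs. The factor $N$, the number of nodes, that
the constants of \cite{VRG} put into the rate also disappears.

The other ingredients are standard, and we prove them in full. The linear
recursion is dynamic average consensus \cite{ZM}. The weighted-average form of
the Frank--Wolfe iterates and the telescoping analysis with inexact gradients are
known from \cite{Bach,FG,Jaggi}. The reduction to inexact gradients is due to
\cite{Wai}, and measuring random mixing in mean square follows \cite{Boyd}.

Two points in \cite{VRG} need correction. The rate cannot be asserted at the
arbitrary starting point $t=1$. Also, if nodes start from their own gradients,
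the unconditional bound must depend on those gradients. Remark~\ref{rem:sharp}
gives a counterexample for each point.

\section{Decentralized optimization}

\subsection{Problem statement}

Node $i\in\{1,\dots,N\}$ holds a function $f_i$, and the network solves
\[
  f^*=\min_{x\in D}f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x).
\]
We write $x^*$ for a minimizer and $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{as:f}
The set $D\subset\R^d$ is convex and compact, with diameter $\rho$. Each $f_i$ is
convex and has an $L$-Lipschitz gradient on $D$.
\end{assumption}

In particular,\footnote{In \cite{VRG} smoothness is stated as \eqref{eq:smooth}
for each $f_i$ and is then used in Lipschitz form. For convex $C^1$ functions the
two forms are equivalent once gradients are projected onto the directions of the
affine hull of $D$: after mollification, both say that the Hessian lies between
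$0$ and $LI$. This projection changes none of the linear subproblems.}
\begin{equation}\label{eq:smooth}
  0\leq f(y)-f(x)-\ip{\nabla f(x),y-x}\leq\frac L2|y-x|^2,\qquad x,y\in D .
\end{equation}

\subsection{Communication matrix}

At time $t$ the nodes average with weights $W_t\in\R^{N\times N}$, whose
off-diagonal entries vanish outside the edges of the current graph. Put
$J=\frac1N\mathbf1\mathbf1^\top$ and $P=I-J$.

\begin{assumption}\label{as:W}
The matrices $W_t$, possibly random, are doubly stochastic: their entries are
nonnegative and $W_tJ=JW_t=J$. For some $\lambda\in[0,1)$ and all $t\geq1$,
$u\in\R^N$,
\[
  \E\bigl(|(W_t-J)u|^2\bigm| W_1,\dots,W_{t-1}\bigr)\leq\lambda^2|u|^2 .
\]
\end{assumption}

For a deterministic sequence this is Assumption~1 of \cite{VRG}, and all
expectations below may be dropped. The random model of \cite{VRG} is shown to be
a special case in Section~\ref{sec:random}. We set $\chi=1/(1-\lambda)$.

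For a random $N\times d$ matrix $Z$ with rows $z^i$ and mean row $\bar z$, let
\[
  \norm Z=\Bigl(\frac1N\sum_{i=1}^N\E|z^i|^2\Bigr)^{1/2}.
\]
In a matrix expression, a vector stands for the matrix with that vector in every
row. Thus $JZ=\bar z$ and $PZ=Z-\bar z$. The projections $J$ and $P$ do not
increase the norm, and by Jensen's inequality neither does $W_t$. Since
$W_tP=(W_t-J)P$, Assumption~\ref{as:W} applied to each column gives
\begin{equation}\label{eq:contract}
  \norm{W_tPZ}\leq\lambda\norm{PZ}
  \quad\text{if $Z$ is determined by $W_1,\dots,W_{t-1}$.}
\end{equation}
Let $\nabla F(Z)$ be the matrix with rows $\nabla f_i(z^i)$. If the rows of $Z$
and $Z'$ lie in $D$, then
\[
  \norm{Z-Z'}\leq\rho,\qquad
  \norm{\nabla F(Z)-\nabla F(Z')}\leq L\norm{Z-Z'} .
\]

\subsection{The algorithm}

Algorithm~\ref{alg} is the method of \cite{VRG} in matrix form. That paper does
not specify the initial gradient estimates, so we take them from \cite{Wai}. Ties
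in the linear subproblem are broken by any fixed measurable rule.

\begin{algorithm}[ht]
\caption{Decentralized conditional gradient method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_1$ with rows in $D$; set $G_0=0$ and read $\nabla F(Y_0)$ as $0$.
\FOR{$t=1,2,\dots$}
  \STATE $Y_t=W_tX_t$
  \STATE $G_t=W_t\bigl(G_{t-1}+\nabla F(Y_t)-\nabla F(Y_{t-1})\bigr)$
  \STATE $v_t^i\in\operatorname{argmin}_{v\in D}\ip{g_t^i,v}$ for $i=1,\dots,N$
  \STATE $X_{t+1}=(1-\gamma_t)Y_t+\gamma_tV_t$, where $\gamma_t=2/(t+1)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All rows of $X_t,Y_t,V_t$ lie in $D$, and $X_t$ and $Y_t$ have the same mean
$\bar x_t$. With $a_t=t(t-1)/2$, so that $a_1=0$ and $a_{t+1}=a_t+t$, line~5 and
its average over the nodes read
\begin{equation}\label{eq:weights}
  a_{t+1}X_{t+1}=a_tY_t+tV_t,\qquad
  a_{t+1}\bar x_{t+1}=a_t\bar x_t+t\bar v_t .
\end{equation}
The average local gradient and the initial spread of the gradients are
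\[
  \hat g_t=J\nabla F(Y_t)=\frac1N\sum_{i=1}^N\nabla f_i(y_t^i),\qquad
  \zeta=\norm{P\nabla F(Y_1)} .
\]

\section{Theoretical estimates}

\subsection{Upper bound on the rate of convergence}

The first theorem is Theorems~1 and~2 of \cite{VRG}, with their constant $8$
lowered to $3$. The second verifies its hypothesis and gives an unconditional
rate.

\begin{theorem}\label{th:cond}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold, and suppose that for all $t\geq1$
\begin{equation}\label{eq:hyp}
  \max_i\E|y_t^i-\bar x_t|\leq\frac{C_p}t,\qquad
  \max_i\E|g_t^i-\hat g_t|\leq\frac{C_g}t .
\end{equation}
Then for all $t\geq2$
\[
  \E f(\bar x_t)-f^*\leq\frac{3\rho(C_g+LC_p)+2L\rho^2}{t+1}.
\]
\end{theorem}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold. Then \eqref{eq:hyp} holds with
$C_p=2\sqrt N\chi\rho$ and $C_g=\sqrt N(8\chi^2L\rho+\chi\zeta)$. Moreover, for
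all $t\geq2$
\[
  \E f(\bar x_t)-f^*\leq\frac{18\chi^2L\rho^2+2\chi\rho\zeta}{t}.
\]
\end{theorem}

Both theorems use the usual estimate for inexact gradients. Write
\[
  h_t=\E f(\bar x_t)-f^*,\qquad
  e_t=\frac1N\sum_{i=1}^N\E|g_t^i-\nabla f(\bar x_t)| .
\]

\begin{lemma}\label{lem:fw}
If $e_t\leq C/t$ for all $t\geq1$, then
$h_t\leq\dfrac{2\rho C}{t}+\dfrac{2L\rho^2}{t+1}$ for all $t\geq2$.
\end{lemma}

\begin{proof}
Since $\ip{g_s^i,v_s^i-x^*}\leq0$ and $f$ is convex,
\[
  \ip{\nabla f(\bar x_s),v_s^i-\bar x_s}
  \leq\rho\,|g_s^i-\nabla f(\bar x_s)|+f^*-f(\bar x_s).
\]
Average over $i$ and apply \eqref{eq:smooth} to
$\bar x_{s+1}=\bar x_s+\gamma_s(\bar v_s-\bar x_s)$. This gives
$h_{s+1}\leq(1-\gamma_s)h_s+\gamma_s\rho e_s+\gamma_s^2L\rho^2/2$. After
multiplication by $a_{s+1}$,
\[
  a_{s+1}h_{s+1}-a_sh_s\leq\rho C+L\rho^2\frac{s}{s+1}
  \leq\rho C+L\rho^2\frac t{t+1}\qquad(s<t).
\]
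Sum over $s=1,\dots,t-1$ and divide by $a_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
We have $|\hat g_t-\nabla f(\bar x_t)|\leq\frac LN\sum_j|y_t^j-\bar x_t|$, so
Lemma~\ref{lem:fw} applies with $C=C_g+LC_p$. Finally, $2/t\leq3/(t+1)$ for
$t\geq2$.
\end{proof}

For Theorem~\ref{th:main} we apply the next lemma twice, first to the points and
then to the gradients.

\begin{lemma}\label{lem:mix}
Let $Z_0=0$ and $Z_t=W_t(Z_{t-1}+U_t)$, where $U_t$ is bounded and determined by
$W_1,\dots,W_t$. Then
\[
  JZ_t=J\sum_{s=1}^tU_s,\qquad
  \norm{PZ_t}\leq\sum_{s=1}^t\lambda^{t-s}\norm{PU_s}.
\]
\end{lemma}

\begin{proof}
We have $JZ_t=JZ_{t-1}+JU_t$ and $PZ_t=W_tPZ_{t-1}+W_tPU_t$. By
\eqref{eq:contract}, the latter gives
$\norm{PZ_t}\leq\lambda\norm{PZ_{t-1}}+\norm{PU_t}$. Iterate both relations.
\end{proof}

\begin{lemma}\label{lem:points}
For all $1\leq s\leq t$,
\[
  \norm{Y_s-\bar x_t}\leq\frac{2\rho}{t}\,(\chi+t-s).
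\]
\end{lemma}

\begin{proof}
For $t=1$ the left side is at most $\rho$, so let $t\geq2$. By
\eqref{eq:weights}, the sequence $Z_r=a_rY_r$ satisfies the recursion of
Lemma~\ref{lem:mix} with $U_1=0$ and $U_r=(r-1)V_{r-1}$. Hence
$a_s\norm{PY_s}\leq(s-1)\chi\rho$. Summing the second relation in
\eqref{eq:weights} from $s$ to $t-1$ gives the identity
\[
  a_t(Y_s-\bar x_t)=a_sPY_s+\sum_{r=s}^{t-1}r\,(Y_s-\bar v_r).
\]
The right side has norm at most $(t-1)\chi\rho+(t-s)(t-1)\rho$. Divide by $a_t$.
\end{proof}

\begin{lemma}\label{lem:grad}
For all $t\geq1$,
\[
  \norm{G_t-\hat g_t}\leq\frac{\chi\zeta+(8\chi^2-2\chi)L\rho}{t}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mix} with $U_s=\nabla F(Y_s)-\nabla F(Y_{s-1})$. The inputs
telescope, so $JG_t=\hat g_t$. We have $\norm{PU_1}=\zeta$. For $2\leq s\leq t$
and $k=t-s$, Lemma~\ref{lem:points} gives
\[
  \norm{PU_s}\leq L\norm{Y_s-\bar x_t}+L\norm{Y_{s-1}-\bar x_t}
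  \leq\frac{2L\rho}t\,(2\chi+2k+1).
\]
Therefore
\[
  t\norm{G_t-\hat g_t}\leq t\lambda^{t-1}\zeta
  +2L\rho\sum_{k\geq0}\lambda^k(2\chi+2k+1).
\]
Here $t\lambda^{t-1}\leq1+\lambda+\dots+\lambda^{t-1}\leq\chi$. The series equals
$4\chi^2-\chi$, because $\sum_k\lambda^k=\chi$ and
$\sum_kk\lambda^k=\chi^2-\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\max_i\E|z^i|\leq\sqrt N\norm Z$, Lemma~\ref{lem:points} with $s=t$ and
Lemma~\ref{lem:grad} give \eqref{eq:hyp}. The same two bounds give
\[
  e_t\leq\norm{G_t-\nabla f(\bar x_t)}
  \leq\norm{G_t-\hat g_t}+L\norm{Y_t-\bar x_t}
  \leq\frac{\chi\zeta+8\chi^2L\rho}{t}.
\]
Now apply Lemma~\ref{lem:fw} and use $\chi\geq1$.
\end{proof}

This completes the proof of both theorems. The complexity estimates follow,
including those for the accuracy measure of \cite{VRG}, which evaluates each
$f_i$ at its own node.

\begin{corollary}\label{cor:one}
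Under Assumptions~\ref{as:f} and~\ref{as:W}, both $\E f(\bar x_t)$ and
$\E\frac1N\sum_if_i(x_t^i)$ are at most $f^*+\varepsilon$ as soon as $t\geq2$ and
\[
  t\geq\frac{22\chi^2L\rho^2+6\chi\rho\zeta}{\varepsilon}.
\]
Also, $\max_i\E|y_t^i-\bar x_t|\leq\delta$ as soon as
$t\geq2\sqrt N\chi\rho/\delta$.
\end{corollary}

\begin{proof}
Only the claim about $f_i(x_t^i)$ is not contained in Theorem~\ref{th:main}. By
convexity and $\sum_i(x_t^i-\bar x_t)=0$,
\[
  \E\frac1N\sum_if_i(x_t^i)-\E f(\bar x_t)
  \leq\E\frac1N\sum_i\ip{\nabla f_i(x_t^i),x_t^i-\bar x_t}
  \leq\norm{P\nabla F(X_t)}\,\norm{PX_t}.
\]
The first factor is at most $\zeta+L\rho$. By Lemma~\ref{lem:points}, the second
is at most $\frac{t-2}t\norm{PY_{t-1}}+\frac{2\rho}t\leq\frac{4\chi\rho}t$. Add
the bound of Theorem~\ref{th:main}.
\end{proof}

We count the consensus requirement separately because it scales differently from
the objective gap. Its bound has the same order as in Lemma~1 of \cite{VRG}.

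\begin{corollary}\label{cor:multi}
Under Assumptions~\ref{as:f} and~\ref{as:W}, let each iteration use the product
of the next $\tau=\lceil\chi\rceil$ communication matrices in place of $W_t$.
Then the objective accuracy of Corollary~\ref{cor:one} is reached after
$O\bigl(1+(L\rho^2+\rho\zeta)/\varepsilon\bigr)$ linear minimizations per node
and $O(\chi)$ times as many communication rounds.
\end{corollary}

\begin{proof}
We have $W_\tau\cdots W_1-J=(W_\tau-J)\cdots(W_1-J)$, and likewise for the later
blocks. By successive conditioning, the products satisfy Assumption~\ref{as:W}
with factor $\lambda^\tau\leq1/e<1/2$. Apply Corollary~\ref{cor:one} with
$\chi=2$.
\end{proof}

\begin{remark}\label{rem:sharp}
Neither the condition $t\geq2$ nor the dependence on $\zeta$ can be removed. In
both examples below $D=[0,1]$ and the functions are linear, so $L$ may be taken
arbitrarily small.

(a) Let $f_i(x)=x$ and start every node at $1$. Then \eqref{eq:hyp} holds with
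arbitrarily small $C_p$ and $C_g$, but $f(\bar x_1)-f^*=1$. So the bound of
Theorem~\ref{th:cond} fails at $t=1$, a value included in the statements of
\cite{VRG,Wai}.

(b) Let $N=2$, $f_{1,2}(x)=(1\pm c)x$ and $W_t=\lambda I+(1-\lambda)J$ with
$0<\lambda<1$. Then $\zeta=c$ and $g_t^{1,2}=1\pm c\lambda^t$. As long as
$c\lambda^t>1$, the nodes choose opposite endpoints and
$f(\bar x_{t+1})-f^*=1/2$. So no bound in terms of $L,\rho,\lambda,N$ alone can
tend to zero. An initial-gradient term is present in Lemma~2 of \cite{Wai} but is
missing from Lemma~2 and the corollaries of \cite{VRG}.

If the nodes instead start from the exact average $G_1=\hat g_1$, take
$U_1=\hat g_1$ in the proof of Lemma~\ref{lem:grad}. Theorem~\ref{th:main} then
holds with $\zeta$ replaced by $0$.
\end{remark}

\subsection{Random communication matrix}\label{sec:random}

The random model of \cite{VRG} draws $W_t$ from a fixed distribution at each step
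and bounds a first moment. We take the draws to be independent.

\begin{corollary}\label{cor:random}
Let Assumption~\ref{as:f} hold. Let the $W_t$ be independent doubly stochastic
matrices such that $\E|(W_t-J)u|\leq\lambda_0|u|$ for all $u\in\R^N$, where
$\lambda_0<1$. Then Theorems~\ref{th:cond} and~\ref{th:main} and
Corollaries~\ref{cor:one} and~\ref{cor:multi} hold with
$\chi\leq2/(1-\lambda_0)$.
\end{corollary}

\begin{proof}
We always have $|(W_t-J)u|=|W_tPu|\leq|u|$, so
$\E|(W_t-J)u|^2\leq\lambda_0|u|^2$. Thus Assumption~\ref{as:W} holds with
$\lambda=\sqrt{\lambda_0}$, and
$\chi=(1+\sqrt{\lambda_0})/(1-\lambda_0)$.
\end{proof}

\section{Conclusion}

With the step $2/(t+1)$, the rescaled points and the gradient estimates of the
decentralized conditional gradient method follow one linear recursion. Comparing
all past points with the current average then reduces the error analysis to a
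geometric series. For smooth convex problems under Assumption~\ref{as:W}, this
proves the $O(1/t)$ rate for deterministic and random graph sequences together,
with a constant that depends only on $L$, $\rho$, $\chi$ and $\zeta$.

\end{document}
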